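# Certified computation of robust projection-pursuit principal components: hidden convexity and a sharp spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection-pursuit principal components in a Hilbert space, based on the least trimmed squares scale or on a smooth M-scale whose score is concave in the squared residual, such as Tukey's biweight. Whenever a sensitivity constant of the data is finite, the global maximization reduces to convex programs indexed by a sphere of dimension $k-1$, where $k$ counts the sample eigenvalues above an explicit threshold. For M-scales and samples from any law with a finite second moment, subject to a condition on atoms, this gives a certified, fully polynomial approximation scheme. If the population maximizers are also nondegenerate, $O(\log n)$ convex programs reproduce any fixed number of the exact estimators to any polynomial accuracy. For the biweight, in the worst case over data sets, neither the threshold nor the order of the moment can be improved unless P = NP.

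*MSC:* 62F35, 62H25, 90C26, 68Q17

*Keywords:* Functional principal components; Global optimization; M-scale; Projection pursuit; Robust estimation

## 1. Introduction

Li and Chen (1985) defined robust principal directions as the maximizers of a robust scale of the projected data, and Bali et al. (2011) developed the method for functional data. Its theory, including influence functions (Croux and Ruiz-Gazen, 2005) and limit laws (Cui et al., 2003), concerns the global maximizer of a nonconvex function on a sphere. In practice that maximizer is replaced by the output of a search over the observed directions (Croux and Ruiz-Gazen, 1996; Hubert et al., 2002) or over successive planes (Croux et al., 2007).

Bali and Boente (2014) addressed this discrepancy. For an elliptical process with known centre, they proved that the best observed direction converges to the first principal direction. The computed and the theoretical estimators thus share a limit, although they need not agree to statistical precision. Without ellipticity even the limits can differ. If $X$ is uniform on $\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$, a scale with 50% breakdown vanishes in every observable direction, but not along $e_1+e_2+e_3$. The underlying question is whether the estimator itself can be computed.

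Few rigorous results are available; see Lerman and Maunu (2018). For the mean absolute deviation, whose breakdown point is zero, McCoy and Tropp (2011) proved NP-hardness and gave an approximation with ratio close to $\sqrt{2/\pi}$. The exact algorithm of Markopoulos et al. (2014) for that scale has the rank of the data in its exponent, as does the framework of Han et al. (2026) for convex maximization. For functional data the rank is typically $n$. Karnin et al. (2012) maximize the smallest absolute projection, with an exponent that depends on the margin.

We answer the question for a class of high-breakdown scales that includes the biweight M-scale of centred data.

- For a given data set with finite sensitivity, only the eigenvalues above a threshold contribute to the nonconvexity. A search over the corresponding coordinates finds the global maximum to any accuracy and certifies it. If there is just one such eigenvalue, the problem is convex after a change of variables (Theorem 3.1).
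- Under a second moment and a condition on atoms, the number of these eigenvalues stays bounded as $n\to\infty$. The M-scale criterion can then be maximized in polynomial time without ellipticity or an eigengap. If the maximizers are nondegenerate, any fixed number of computed directions inherit the limit laws of the exact ones (Theorem 3.2).
- For the biweight, the problem is NP-hard as soon as the second eigenvalue may exceed the threshold by any fixed factor. Under an empirical moment bound of order $\nu<2$, the worst-case cost of accuracy $\delta$ is exponential in $\delta^{-(2-\nu)/\nu+o(1)}$, assuming the exponential time hypothesis (Theorems 4.1 and 4.2).

Several tools are borrowed. Branching on a few nonconvex coordinates is classical in quadratic programming (Vavasis, 1992). The number of large eigenvalues serves as a complexity parameter in Arora et al. (2015) and Koehler et al. (2022). Our sensitivity constant is a calmness modulus, whose link with exact penalties is explained in Burke (1991). The contribution here is to find this structure in robust projection pursuit, to control it statistically and to show that the resulting bounds are sharp.

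Section 2 introduces the scales and the algorithm. Section 3 states the guarantees and Section 4 their sharpness. Section 5 offers some final comments, and the Appendix contains the proofs.

## 2. The estimator and its computation

### 2.1. Preliminaries

Let $x_1,\dots,x_n$ be centred observations in a real separable Hilbert space $\mathcal H$. Put $\Gamma_n=n^{-1}\sum_i x_i\otimes x_i$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and orthonormal eigenvectors $v_j$. Given a criterion $G:\mathcal H\to[0,\infty)$ and a level $b>0$, define
$$s_n(\alpha)=\sup\{s>0:G(\alpha/s)\ge b\},\qquad \widehat\lambda=\max_{\|\alpha\|=1}s_n^2(\alpha),$$
where $\sup\emptyset=0$. We assume $\widehat\lambda>0$. A maximizer $\widehat\phi$ is the projection-pursuit estimator of the first direction. For $0<\delta<1$, a *$\delta$-solution* is a unit vector $\alpha$ with $s_n^2(\alpha)\ge(1-\delta)\widehat\lambda$. Directions are compared through $d(\alpha,\phi)=(1-\langle\alpha,\phi\rangle^2)^{1/2}$.

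We require the following, for some constants $L$ and $M$.

**A1.** $G(0)=0$ and $G(\beta)=\min_\theta\{c_\theta+\langle\beta,B_\theta\beta\rangle\}$, for real numbers $c_\theta$ and operators $0\preceq B_\theta\preceq L\Gamma_n$.

**A2.** $G(\sqrt{1+\eta}\,\beta)+G(\sqrt{1-\eta}\,\beta)\ge2G(\beta)-M\eta^2$ for all $\beta$ and $0\le\eta\le1/2$.

Throughout, an *M-scale* means the case
$$G(\beta)=\frac1n\sum_{i=1}^n\rho(\langle\beta,x_i\rangle^2),\qquad 0<b<1,$$
where $\rho$ is concave, nondecreasing and $C^2$ on $[0,\infty)$, with $\rho(0)=0$, $\sup\rho=1$ and $\sup_u u^2|\rho''(u)|<\infty$. Since $\rho$ is the minimum of its tangents, **A1** holds with $L=\rho'(0)$. This is the representation behind iterative reweighting. Taylor's formula gives **A2** with $M=4\sup_u u^2|\rho''(u)|$. The biweight corresponds to $\rho(u)=1-(1-u/c^2)_+^3$.

The *least trimmed squares* (LTS) scale of Rousseeuw (1984) is given by
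$$s_n^2(\beta)=G(\beta)=\min_{|I|=h}\ \min_{m\in\mathbb R}\ \frac1h\sum_{i\in I}(\langle\beta,x_i\rangle-m)^2,\qquad b=1.$$
It satisfies **A1** and **A2** with $L=n/h$ and $M=0$.

Under **A1**, $G$ is continuous, even and nondecreasing along rays. It depends only on the projection of $\beta$ onto the span of the data, where all computations take place. Moreover, $G(\beta)\ge b$ if and only if $s_n(\beta)\ge1$, and
$$1/\widehat\lambda=\min\{\|\beta\|^2:G(\beta)\ge b\},\qquad G(\beta)\le L\langle\beta,\Gamma_n\beta\rangle. \tag{1}$$

Define the *sensitivity*
$$K=\sup\left\{\frac{1-\widehat\lambda\|\beta\|^2}{b-G(\beta)}:\ \widehat\lambda\|\beta\|^2<1\right\}. \tag{2}$$
It bounds the relative change in $1/\widehat\lambda$ per unit decrease of $b$. Taking $\beta=0$ and using (1) gives
$$K\ge1/b\ge\widehat\lambda/(L\gamma_1). \tag{3}$$
For the LTS scale, $K=1$ for every data set, because $G(\beta)\le\widehat\lambda\|\beta\|^2$. For an M-scale, Lemma A.4 shows that $K$ is finite unless some direction has exactly $nb$ nonzero projections. The spectral threshold will be $\widehat\lambda/(KL)$.

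### 2.2. The proposed algorithm

Choose $\omega>0$ such that $A=\omega L\gamma_1>1$, and let
$$k=\#\{j:\omega L\gamma_j>1\},\qquad T\beta=\Big(\sqrt{\omega L\gamma_j-1}\,\langle\beta,v_j\rangle\Big)_{j\le k}\in\mathbb R^k.$$
For a unit vector $a\in\mathbb R^k$ put
$$J(\beta)=\|\beta\|^2+\omega\{b-G(\beta)\}_+,\qquad J_a(\beta)=J(\beta)+|T\beta|^2-(a\cdot T\beta)^2,$$
and $\Phi(a)=\min_\beta J_a(\beta)$. The term added to $J$ is the squared distance from $T\beta$ to the line $\mathbb Ra$. Hence $\min_a\Phi(a)=\min J$.

The function $J_a$ need not be convex. However, with $e=T^*a/\|T^*a\|$, it is a convex function of $z=\langle\beta,e\rangle\beta$. Computing $\Phi(a)$ is therefore a convex program, and its domain is a Euclidean ball (Lemma A.1).

Every line through the origin of $\mathbb R^k$ meets one of the $k$ faces $\{u\in[-1,1]^k:u_j=1\}$. The *cells of level $r$* are obtained by dividing each face into $2^{r(k-1)}$ equal cubes. Let $a_C$ be the normalized centre of a cell $C$, and put $\epsilon_r=Ak4^{-r}$. Initially all cells of level $0$ are active. For $r=0,1,\dots$, proceed as follows.

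(i) For each active cell, find $\beta_C\ne0$ such that $F_C:=J_{a_C}(\beta_C)\le(1+\epsilon_r)\Phi(a_C)$.

(ii) Let $F$ be the least of the $F_C$, attained at $\beta_r$. Put $\alpha_r=\beta_r/\|\beta_r\|$ and $U_r=(1+\epsilon_r)^2/F$. If $s_n^2(\alpha_r)\ge(1-\delta)U_r$, stop and return $\alpha_r$.

(iii) Otherwise, retain the cells with $F_C\le(1+\epsilon_r)^2F$. Their subcells are the active cells of level $r+1$.

The test in (ii) takes one evaluation of $G$. Each further direction is obtained by projecting the data onto the orthogonal complement of the directions already computed and running the algorithm again.

Running times count arithmetic operations, square roots and evaluations of $\rho$ and $\rho'$, after diagonalization of the Gram matrix.

## 3. Guarantees for the computed directions

The first result makes no probabilistic assumption.

**Theorem 3.1.** *Assume **A1** and **A2**.*

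(a) *For every admissible $\omega$ and every $r$, $U_r\ge\widehat\lambda$. Thus any returned direction is a $\delta$-solution.*

(b) *Suppose that $\omega\widehat\lambda\ge(1+\xi)K$ with $0<\xi\le1$, and put $Q=72Ak(1+KM)/(\xi\delta)$. Then $\min_a\Phi(a)=1/\widehat\lambda$, and the algorithm stops after at most*
$$k\,(2+\log Q)\,(4Q)^{(k-1)/2}$$
*convex programs. Each takes $O(n^2\log Q)$ steps of the ellipsoid method.*

(c) *Suppose in addition that $s_n^2(\alpha)\le\widehat\lambda\{1-\zeta d^2(\alpha,\widehat\phi)\}$ for some $\zeta>0$ and all unit $\alpha$. Then at most $C\log(2/\delta)$ programs are solved, where $C$ depends only on upper bounds for $A,k,K,M,1/\xi$ and $1/\zeta$.*

Because of (a), neither $K$ nor $\widehat\lambda$ has to be known. One may interleave the runs with $\omega_j=(1+\xi)^j/(L\gamma_1)$, $j\ge1$, giving run $j$ a share $1/\{j(j+1)\}$ of the operations. By (3), one of these runs satisfies
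$$(1+\xi)K\le\omega_j\widehat\lambda\le(1+\xi)^2K. \tag{4}$$
Its index is $j=\log A/\log(1+\xi)$, and its $k$ counts only eigenvalues larger than $(1+\xi)^{-2}\widehat\lambda/(KL)$. For the LTS scale the threshold is simply $h\widehat\lambda/n$, whatever the data.

Now fix an M-scale. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$, and take $x_i=X_i-\widehat\mu$, where $\widehat\mu$ converges almost surely to a point $\mu\in\mathcal H$. Put
$$G_P(\beta)=\mathbb E\rho(\langle\beta,X-\mu\rangle^2).$$
Define $\sigma$, $\lambda_P$ and $K_P$ from $G_P$ in the way that $s_n$, $\widehat\lambda$ and $K$ were defined from $G$. When $\mathbb E\|X\|^2<\infty$, let $\gamma_j(P)$ be the eigenvalues of $\mathbb E\,(X-\mu)\otimes(X-\mu)$.

**A3.** $\lambda_P>0$, and $\mathbb P(\langle\beta,X-\mu\rangle\ne0)\ne b$ for every $\beta$.

**A4.** There are orthonormal $\phi_1,\dots,\phi_q$ and $c_0>0$ such that, for each $m\le q$, $\lambda_m:=\sigma^2(\phi_m)>0$ and
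$$\sigma^2(\alpha)\le\lambda_m-c_0\,d^2(\alpha,\phi_m)\quad\text{for all unit }\alpha\perp\phi_1,\dots,\phi_{m-1}.$$

Condition **A3** holds for an elliptical law with centre $\mu$ and no atom there. It still holds after an arbitrary contamination of mass less than $\min(b,1-b)$. At such an elliptical law, $\sigma^2$ is proportional to the quadratic form of the scatter operator, so **A4** holds when the first $q+1$ eigenvalues are distinct.

**Theorem 3.2.** *Consider an M-scale, and assume **A3** and $\mathbb E\|X\|^2<\infty$. The constants $C$ below do not depend on $n$ or on the accuracy.*

(a) *$K_P$ is finite. Let $\omega>K_P/\lambda_P$ and $k_P=\#\{j:\omega L\gamma_j(P)\ge1\}$. Almost surely, for all large $n$ and every $\delta\in(0,1)$, the algorithm returns a $\delta$-solution after at most*
$$C\,\delta^{-(k_P-1)/2}\log(2/\delta)$$
*convex programs.*

(b) *Assume also **A4**. Let $\omega$ be a sufficiently large constant, and let $\delta=\delta_n\to0$. Almost surely, for all large $n$, the exact successive estimators $\widehat\phi_1,\dots,\widehat\phi_q$ are unique up to sign. The computed directions $\widetilde\phi_1,\dots,\widetilde\phi_q$ require at most $C\log(2/\delta_n)$ convex programs in total, and*
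$$d(\widetilde\phi_m,\widehat\phi_m)\le C\,\delta_n^{1/2^m},\qquad m\le q.$$

Given $t>0$, the choice $\delta_n=n^{-2^qt}$ in (b) reproduces the exact estimators to within $O(n^{-t})$ using $O(\log n)$ programs. Any limit law that they obey at a polynomial rate therefore holds for the computed directions too.

For Gaussian processes the dimension of the search can be bounded explicitly.

**Corollary 3.1.** *Let $X$ be a nonconstant Gaussian element with mean $\mu$. Let $Z\sim N(0,1)$, define $t_0$ by $\mathbb E\rho(t_0Z^2)=b$, and put*
$$\vartheta=\mathbb E\{Z^2\rho'(t_0Z^2)\}/\rho'(0).$$
*In Theorem 3.2(a), $\omega$ can be chosen so that $k_P=\#\{j:\gamma_j(P)\ge\vartheta\gamma_1(P)\}$. If $\gamma_2(P)<\vartheta\gamma_1(P)$, then almost surely, for all large $n$, the first estimator is given by a single convex program.*

For the biweight with $b=1/2$, $\vartheta\approx0.155$. Both uncontaminated models simulated by Bali and Boente (2014) lie below this value. For the kernel $2^{-1-0.9|s-t|}$ on $[0,1]$, the leading eigenvalues are approximately $0.411$ and $0.049$, with ratio $0.12$. For $2^{-1-0.9(s-t)^2}$, the trace is $1/2$ and Jensen's inequality gives $\gamma_1(P)\ge2^{-1.15}$, so the ratio is below $0.11$.

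Very large outliers can inflate $k$. They may be left out of the search while the certificate is kept for the full sample.

**Proposition 3.1.** *Consider an M-scale and $0\le p<b$. Replace any set of at most $pn$ observations by zero. Run the algorithm on the modified data at level $b-p$, but use the original $s_n$ in the stopping test. Then Theorem 3.1(a) holds for the original problem. So does the bound on the cost in Theorem 3.1(b), with $A$ and $k$ computed from the modified data, provided that*
$$\omega\widehat\lambda\ge(1+\xi)K\qquad\text{and}\qquad p\,\omega\widehat\lambda\le\frac{\xi\delta}{24(1+KM)}.$$

## 4. Sharpness of the conditions

The hard instances below have rational coordinates. The reductions turn an algorithm for our problem into one for 3-SAT in the same model of computation, and we state the consequences in their usual form. The exponential time hypothesis (ETH) is used as the assertion that 3-SAT with $m$ clauses cannot be decided in time $\exp(o(m))$ (Impagliazzo et al., 2001).

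Let $\mathcal S(t)$ be the class of data sets with
$$K\le8,\qquad L\gamma_1\le3\widehat\lambda,\qquad \gamma_2\le t\,\widehat\lambda/(KL).$$
The first two bounds exclude ill conditioning as a source of difficulty.

**Theorem 4.1.** *Consider the biweight scale with $b=1/2$, and fix $t>0$.*

(a) *If $t<1$, a $\delta$-solution can be found on $\mathcal S(t)$ in time polynomial in $n$ and $\log(1/\delta)$.*

(b) *If $t>1$, no algorithm finds one on $\mathcal S(t)$ in time polynomial in the input size and $1/\delta$, unless* P = NP.

For $0<\nu\le2$ and $B\ge1$, let $\mathcal C(\nu,B)$ be the class of data sets with
$$K\le B,\qquad \frac1n\sum_{i=1}^n\|x_i\|^\nu\le B\,\widehat\lambda^{\nu/2}.$$

**Theorem 4.2.** (a) *For any M-scale, a $\delta$-solution can be found on $\mathcal C(\nu,B)$ in time*
$$n^{O(1)}\exp\{C\,\delta^{-(2-\nu)/\nu}\log(2/\delta)\},$$
*where $C$ depends only on $\nu$, $B$ and the scale. For $\nu=2$ this is polynomial in $n$ and $1/\delta$.*

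(b) *Consider the biweight scale with $b=1/2$. Let $\nu<2$ and let $B$ be a large enough constant. Unless* P = NP*, no algorithm finds a $\delta$-solution on $\mathcal C(\nu,B)$ in time polynomial in the input size and $1/\delta$. Under ETH, for $0\le\kappa<(2-\nu)/\nu$, none does so in time $\exp\{O(\delta^{-\kappa})\}$ times a polynomial in the input size.*

The estimator is defined without any moment condition. Nevertheless, two is the least order of an empirical moment bound that makes its accurate computation tractable in the worst case.

## 5. Concluding remarks

Theorem 3.1 also covers the norm-penalized estimator of Bali et al. (2011). Suppose that the smooth elements form a Hilbert space under the penalized inner product. Each functional $\alpha\mapsto\langle\alpha,x_i\rangle$ is bounded on that space, so the algorithm can be applied to its Riesz representer. The observed curves need not be smooth.

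The cost is exponential in $k$, so the method is mainly attractive when few eigenvalues are comparable to $\widehat\lambda$. We have not assessed it numerically. The results do not cover the MAD, M-scales recentred at the median of each projection, or penalization of the scale. The lower bounds concern worst-case data, and particular heavy-tailed laws may well be easier.

## Appendix. Proofs

The definition of $T$ gives
$$\|T\|^2\le A,\qquad \omega L\Gamma_n\preceq I+T^*T. \tag{A.1}$$

**Lemma A.1.** *Assume **A1**. Let $e=T^*a/\|T^*a\|$ and $\beta(z)=z/\langle z,e\rangle^{1/2}$. The function $z\mapsto J_a(\beta(z))$ is convex on the open ball with centre $\omega b\,e/2$ and radius $\omega b/2$, and its infimum there is $\Phi(a)$. For $0<\epsilon\le1$, a point $\beta\ne0$ with $J_a(\beta)\le(1+\epsilon)\Phi(a)$ is found in $O(n^2\log(2A/\epsilon))$ ellipsoid steps.*

**Proof.** We have $\langle\beta(z),e\rangle^2=\langle z,e\rangle$. Hence, on the half-space $\langle z,e\rangle>0$, **A1** yields
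$$J_a(\beta(z))=\max_{\theta,\ 0\le w\le\omega}\left\{w(b-c_\theta)+\frac{\langle z,(I+T^*T-wB_\theta)z\rangle}{\langle z,e\rangle}\right\}-\|T^*a\|^2\langle z,e\rangle.$$
By (A.1), each operator $I+T^*T-wB_\theta$ is positive semidefinite. A nonnegative quadratic form divided by a positive linear form is convex, so the whole expression is convex. A maximizing pair $(\theta,w)$ supplies a subgradient.

The map $z\mapsto\beta(z)$ sends the stated ball onto $\{\beta:\|\beta\|^2<\omega b,\ \langle\beta,e\rangle>0\}$. The function $J_a$ is even and continuous, $J_a(\beta)\ge\|\beta\|^2$, and $J_a(0)=\omega b$. Its infimum over this set is therefore $\Phi(a)$.

On the ball, the objective lies between $0$ and $W=\omega b(A+2)$. Also, by (1) and $A>1$,
$$J(\beta)\ge\|\beta\|^2+(\omega b-A\|\beta\|^2)_+\ge\omega b/A.$$
An absolute accuracy of $\epsilon'=\epsilon\omega b/A$ is thus enough. For a convex function with values in $[0,W]$ on a ball of dimension at most $n$, the ellipsoid method attains accuracy $\epsilon'/2$ in $O(n^2\log(2W/\epsilon'))$ steps (Bubeck, 2015, Theorem 2.4). We apply it on the concentric closed ball shrunk by the factor $1-\epsilon'/(2W)$. By convexity, this shrinking raises the infimum by at most $\epsilon'/2$. $\square$

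**Lemma A.2.** *Assume **A1**, **A2** and $\omega\widehat\lambda\ge(1+\xi)K$, with $0<\xi\le1$. Then $\min J=1/\widehat\lambda$. If*
$$\widehat\lambda J(\beta)\le1+\epsilon,\qquad 0<\epsilon\le\epsilon_*:=\frac{\xi}{12(1+KM)},$$
*then $\widehat\lambda\|\beta\|^2\ge1/2$ and $s_n^2(\beta/\|\beta\|)\ge(1-7\epsilon/\xi)\widehat\lambda$.*

**Proof.** Put $u=\widehat\lambda\|\beta\|^2$ and $g=K\{b-G(\beta)\}_+$. By (2), $u+g\ge1$, so
$$\widehat\lambda J(\beta)\ge u+(1+\xi)g\ge1+\xi g.$$
Together with (1), this proves the first assertion. If $\widehat\lambda J(\beta)\le1+\epsilon$, it also gives $g\le\epsilon/\xi$ and $1-\epsilon/\xi\le u\le1+\epsilon$.

Let $\eta=6\epsilon/\xi$, so that $\eta\le1/2$ and $KM\eta\le1/2$. Put $\beta_\pm=\sqrt{1\pm\eta}\,\beta$. Since $\widehat\lambda\|\beta_-\|^2\le1-\eta+\epsilon<1$, (2) gives $K\{b-G(\beta_-)\}\ge\eta-\epsilon$. By **A2**,
$$K\{G(\beta_+)-b\}\ge-2g+(\eta-\epsilon)-KM\eta^2\ge\eta/2-3\epsilon/\xi=0.$$
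Thus $s_n(\beta_+)\ge1$, and
$$s_n^2(\beta/\|\beta\|)\ge\|\beta_+\|^{-2}\ge\frac{\widehat\lambda}{(1+\eta)(1+\epsilon)}\ge(1-7\epsilon/\xi)\widehat\lambda.\qquad\square$$

**Proof of Theorem 3.1.** (a) Let $\beta^\circ$ minimize $J$, with value $J^\circ$. Choose $u^\circ$ in one of the faces so that $T\beta^\circ\in\mathbb Ru^\circ$. If a cell $C$ of level $r$ contains $u^\circ$, its centre is at squared distance at most $k4^{-r}$ from $u^\circ$. Since $|u^\circ|\ge1$, the squared sine of the angle between $u^\circ$ and $a_C$ is at most $k4^{-r}$. Hence
$$\Phi(a_C)\le J^\circ+k4^{-r}A\|\beta^\circ\|^2\le(1+\epsilon_r)J^\circ.$$
If this cell is active, then $F_C\le(1+\epsilon_r)^2J^\circ\le(1+\epsilon_r)^2F$, so it is retained. By induction, some active cell contains $u^\circ$ at every level. Therefore
$$J^\circ\le J(\beta_r)\le F\le(1+\epsilon_r)^2J^\circ. \tag{A.2}$$
By (1), $J^\circ\le1/\widehat\lambda$, and so $U_r\ge1/J^\circ\ge\widehat\lambda$.

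(b) By (3), $A\ge1+\xi$, so the algorithm is well defined. Lemma A.2 gives $\min_a\Phi(a)=J^\circ=1/\widehat\lambda$. Let $r$ be the least integer with $4^r\ge Q$. Then $3\epsilon_r\le\delta\epsilon_*/2$. If the algorithm reaches this level, (A.2) gives
$$\widehat\lambda J(\beta_r)\le1+3\epsilon_r,\qquad U_r\le(1+3\epsilon_r)\widehat\lambda.$$
By Lemma A.2,
$$s_n^2(\alpha_r)\ge(1-21\epsilon_r/\xi)(1-3\epsilon_r)U_r\ge(1-\delta)U_r,$$
and the algorithm stops. There are at most $2+\log Q$ levels, each with at most $k(4Q)^{(k-1)/2}$ cells. Every accuracy requested is at least $A/(4Q)$, so Lemma A.1 gives the cost of each program.

(c) By (1) and (3),
$$\omega L\langle\widehat\phi,\Gamma_n\widehat\phi\rangle\ge\omega\widehat\lambda\,G(\widehat\phi/\widehat\lambda^{1/2})\ge\omega\widehat\lambda b\ge1+\xi.$$
Thus (A.1) implies $|T\widehat\phi|^2\ge\xi$.

Consider a level with $\epsilon:=15\epsilon_r\le\epsilon_*$. The earlier levels contain a bounded number of cells in total. A retained cell satisfies $\widehat\lambda F_C\le(1+\epsilon_r)^4\le1+\epsilon$. Since $J\ge1/\widehat\lambda$, it follows that
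$$\widehat\lambda J(\beta_C)\le1+\epsilon,\qquad \operatorname{dist}^2(T\beta_C,\mathbb Ra_C)\le\epsilon/\widehat\lambda.$$
Let $\alpha_C=\beta_C/\|\beta_C\|$. Lemma A.2 and the growth condition give
$$\operatorname{dist}^2(T\alpha_C,\mathbb Ra_C)\le2\epsilon,\qquad d^2(\alpha_C,\widehat\phi)\le7\epsilon/(\xi\zeta).$$
Consequently,
$$\operatorname{dist}(T\widehat\phi,\mathbb Ra_C)\le\sqrt{2\epsilon}+\sqrt{7A\epsilon/(\xi\zeta)}.$$
The sine of the angle between $a_C$ and $T\widehat\phi$ is therefore at most $C_12^{-r}$, with $C_1$ depending only on the stated bounds.

For two points $u,u'$ of one face, $|u-u'|\le|u\wedge u'|\le k\sin\angle(u,u')$. So the centres of the retained cells in a face are within $2kC_12^{-r}$ of each other. They lie on a lattice of spacing $2^{1-r}$, and their number is thus bounded independently of $r$. Each retained cell has $2^{k-1}$ subcells, and (b) bounds the number of levels. $\square$

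**Proof of Proposition 3.1.** Let $G^-$ and $J^-$ refer to the modified data and level. From $G^-\le G\le G^-+p$ we get $J^-\le J\le J^-+\omega p$. Inequality (A.2) holds for $J^-$, so $U_r\ge1/\min J^-\ge\widehat\lambda$.

Under the two additional conditions, $p':=p\omega\widehat\lambda\le\delta\epsilon_*/2$. Since $G^-(\widehat\phi/\widehat\lambda^{1/2})\ge b-p$, the modified $A$ is at least $\omega\widehat\lambda(b-p)\ge1+\xi-p'>1$. Moreover, $1-p'\le\widehat\lambda\min J^-\le1$.

At the first level with $4^r\ge Q$, put $\epsilon=3\epsilon_r+p'\le\delta\epsilon_*$. Then $\widehat\lambda J(\beta_r)\le1+\epsilon$ and $\widehat\lambda\ge(1-\epsilon)U_r$. Lemma A.2 gives $s_n^2(\alpha_r)\ge(1-8\epsilon/\xi)U_r\ge(1-\delta)U_r$, and the count is as before. $\square$

For the asymptotic results, write $Y=X-\mu$ and let $G_n$ be the criterion of the points $X_i-\widehat\mu$. Put
$$D_P(\beta)=\frac{d}{dt}G_P(\sqrt t\,\beta)\Big|_{t=1}=\mathbb E\{\langle\beta,Y\rangle^2\rho'(\langle\beta,Y\rangle^2)\},$$
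and define $D_n$ from $G_n$ in the same way.

**Lemma A.3.** *The functions $G_P$ and $D_P$ are uniformly continuous and weakly sequentially continuous. Almost surely, $G_n\to G_P$ and $D_n\to D_P$ uniformly on bounded sets. If $\mathbb E\|X\|^2<\infty$, then $G_P$ is $C^2$, the first two derivatives of $G_n$ converge in the same sense, and $\Gamma_n\to\mathbb E\,Y\otimes Y$ in norm.*

**Proof.** Let $\chi(y)=\rho(y^2)$. The assumptions on $\rho$ imply that $\chi$, $\chi'$, $\chi''$ and $y^2\rho'(y^2)$ are continuous with finite limits at infinity. Here we use $u\rho'(u)\le2\{\rho(u)-\rho(u/2)\}\to0$. These functions are therefore bounded and uniformly continuous. The assertions about $G_P$ and $D_P$ follow by dominated convergence.

Let $f$ be bounded and uniformly continuous, let $j\in\{0,1,2\}$, and fix a ball in $\mathcal H$. Denote by $\Xi(x)$ the function $\beta\mapsto f(\langle\beta,x\rangle)x^{\otimes j}$ on that ball. In the supremum norm,
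$$\|\Xi(x)\|\le\|f\|_\infty\|x\|^j,\qquad \|\Xi(x+h)-\Xi(x)\|\le o(1)(1+\|x\|^j)$$
as $h\to0$, uniformly in $x$. Thus $\Xi(Y)$ is separably valued, and it is Bochner integrable if $\mathbb E\|Y\|^j<\infty$. The strong law in separable Banach spaces (Ledoux and Talagrand, 1991, Corollary 7.10) gives $n^{-1}\sum_i\Xi(X_i-\mu)\to\mathbb E\,\Xi(Y)$. The second bound allows $\mu$ to be replaced by $\widehat\mu$. All the stated limits have this form. $\square$

From now on we work on an event of probability one on which these limits hold.

**Lemma A.4.** *Under **A3**, $G_P(\beta)=b$ implies $D_P(\beta)>0$, and $K_P<\infty$. Suppose further that M-scale criteria $G_n$ satisfy $G_n\to G_P$ and $D_n\to D_P$ uniformly on bounded sets. Then their optimal values and sensitivities satisfy $\widehat\lambda_n\to\lambda_P$ and $\limsup K_n\le K_P$.*

**Proof.** If $\rho'(u)=0$, concavity forces $\rho(u)=1$. Hence $D_P(\beta)=0$ implies $G_P(\beta)=\mathbb P(\langle\beta,Y\rangle\ne0)\ne b$. This is the first assertion.

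Put $V=1/\lambda_P$ and $V_n=1/\widehat\lambda_n$. By weak compactness there is $\beta^*$ with $\|\beta^*\|^2=V$ and $G_P(\beta^*)=b$. Since $D_P(\beta^*)>0$, we have $G_P(t\beta^*)>b$ for $t>1$, so $\limsup V_n\le V$. On any closed ball about zero of squared radius less than $V$, the maximum of $G_P$ is attained and is below $b$. Hence $V_n\to V$.

Take any $\beta_n$ with $\|\beta_n\|^2<V_n$, and a subsequence along which
$$\frac{1-\|\beta_n\|^2/V_n}{b-G_n(\beta_n)}\to R\in[0,\infty].$$
We may assume that $\beta_n\to\beta$ weakly. Then $G_n(\beta_n)\to G_P(\beta)\le b$.

If $G_P(\beta)<b$, then $R\le(1-\|\beta\|^2/V)/\{b-G_P(\beta)\}$, which is finite and at most $K_P$.

If $G_P(\beta)=b$, then $\|\beta\|^2\ge V$, so $\|\beta\|^2=V$ and $\beta_n\to\beta$ in norm. Let $t_n=V_n/\|\beta_n\|^2$, which exceeds $1$ and tends to $1$. Since $G_n(\sqrt{t_n}\beta_n)\le b$, the mean value theorem gives
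$$b-G_n(\beta_n)\ge(t_n-1)\{D_P(\beta)+o(1)\}.$$
Therefore
$$R\le\frac1{D_P(\beta)}=\lim_{t\uparrow1}\frac{1-t}{b-G_P(\sqrt t\,\beta)}\le K_P.$$

In both cases $R$ is finite and at most $K_P$, so $\limsup K_n\le K_P$. The same argument with $G_n$ replaced by $G_P$ shows that $K_P<\infty$. $\square$

**Lemma A.5.** *Assume **A3**, **A4** and $\mathbb E\|X\|^2<\infty$, and fix $m\le q$. Let $\pi$ be the projection onto $\{\phi_1,\dots,\phi_{m-1}\}^\perp$, and let $\pi_n$ be orthogonal projections with $\|\pi_n-\pi\|\to0$. Put $c_1=\min(c_0,\lambda_m)$. The unit maximizers $\psi_n$ of $s_n^2(\pi_n\alpha)$ converge to $\phi_m$ up to sign, and for large $n$*
$$s_n^2(\pi_n\alpha)\le s_n^2(\pi_n\psi_n)-\tfrac12c_1d^2(\alpha,\psi_n)\quad\text{for all unit }\alpha. \tag{A.3}$$
*For large $n$, the functions $s_n^2$ also share a Lipschitz constant on a fixed neighbourhood of $\phi_m$.*

**Proof.** Suppose that $\alpha_n\to\alpha$ weakly. By Lemma A.4, $G_P(\alpha/s)>b$ for $0<s<\sigma(\alpha)$, while $G_P(\alpha/s)<b$ for $s>\sigma(\alpha)$. Lemma A.3 then shows that $s_n(\alpha_n)$ and $\sigma(\alpha_n)$ both tend to $\sigma(\alpha)$. The same holds along subsequences. By weak compactness, $s_n^2(\pi_n\alpha)\to\sigma^2(\pi\alpha)$ uniformly on the unit sphere.

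Define the nonnegative functions
$$f(\alpha)=\lambda_m\|\alpha\|^2-\sigma^2(\pi\alpha),\qquad f_n(\alpha)=s_n^2(\pi_n\psi_n)\|\alpha\|^2-s_n^2(\pi_n\alpha).$$
They are even and homogeneous of degree two, and $f_n\to f$ uniformly on the sphere. By **A4**,
$$f(\alpha)\ge\lambda_m(\|\alpha\|^2-\|\pi\alpha\|^2)+c_0(\|\pi\alpha\|^2-\langle\alpha,\phi_m\rangle^2)\ge c_1(\|\alpha\|^2-\langle\alpha,\phi_m\rangle^2). \tag{A.4}$$
Since $f_n(\psi_n)=0$, the signs can be chosen so that $\psi_n\to\phi_m$.

The derivative of $G_P(\alpha/s)$ in $s$ is $-2D_P(\alpha/s)/s$, which is nonzero at $(\phi_m,\sigma(\phi_m))$. Apply the implicit function theorem to $G_P(\alpha/s)=b$ and to $G_n(\alpha/s)=b$. It shows that $\sigma$, and $s_n$ for large $n$, are $C^2$ on a fixed neighbourhood of $\phi_m$. By implicit differentiation and Lemma A.3, the first two derivatives of $s_n$ at $\alpha$ tend to those of $\sigma$ at $\phi_m$ as $n\to\infty$ and $\alpha\to\phi_m$ jointly. This proves the Lipschitz assertion. It also gives $\nabla^2f_n(\alpha)\to\nabla^2f(\phi_m)$ in the same sense.

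By (A.4), $\nabla^2f(\phi_m)\succeq2c_1I$ on $\phi_m^\perp$. So there is $r_0>0$ such that, for large $n$, $\nabla^2f_n(\alpha)\succeq c_1I$ on $\psi_n^\perp$ whenever $\|\alpha-\psi_n\|\le r_0$. The point $\psi_n$ minimizes $f_n$, so Taylor's formula yields
$$f_n(\psi_n+h)\ge c_1\|h\|^2/2\qquad\text{for }h\perp\psi_n,\ \|h\|\le r_0.$$
By homogeneity, this is (A.3) on neighbourhoods of $\pm\psi_n$ of fixed size. Outside them, (A.3) follows for large $n$ from (A.4) and uniform convergence. $\square$

**Proof of Theorem 3.2.** (a) By Lemma A.4, $K_P$ is finite. Choose $\xi\in(0,1]$ with $\omega\lambda_P>(1+\xi)K_P$. Lemmas A.3 and A.4 show that, eventually, $\omega\widehat\lambda\ge(1+\xi)K$, $k\le k_P$, and $A$ and $K$ are bounded by nonrandom constants. Theorem 3.1(b) applies.

(b) Let $\pi_m$, $\widehat\pi_m$ and $\widetilde\pi_m$ project onto the orthogonal complements of the first $m-1$ population, exact and computed directions. The law $P_m$ of $\pi_mY$, with centre zero, satisfies **A3** and has optimal value $\lambda_m$. Take $\omega>\max_{m\le q}K_{P_m}/\lambda_m$.

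We use induction on $m$, with the hypothesis
$$\widehat\pi_m\to\pi_m,\qquad \Delta_m:=\|\widetilde\pi_m-\widehat\pi_m\|\le C\delta_n^{1/2^{m-1}}.$$
This is trivial for $m=1$. Under the hypothesis, Lemma A.5 applies to both sequences of projections. In particular, $\widehat\phi_m$ is eventually unique up to sign and converges to $\phi_m$.

The criterion in the $m$th run is $G_n(\widetilde\pi_m\beta)$. By Lemma A.3, it satisfies the hypotheses of Lemma A.4 with limit law $P_m$. Thus $\omega\widehat\lambda\ge(1+\xi)K$ eventually holds in that run for a fixed $\xi$, and $K$ is bounded. So are $A$ and $k$, because projection does not increase the eigenvalues of $\Gamma_n$. By (A.3) and Theorem 3.1(c), the run needs at most $C\log(2/\delta_n)$ programs. By (A.3) again, $\widetilde\phi_m\to\phi_m$ up to sign.

The vector $\widetilde\phi_m$ is a $\delta_n$-solution of that run. The Lipschitz property therefore gives
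$$s_n^2(\widehat\pi_m\widetilde\phi_m)\ge s_n^2(\widetilde\pi_m\widetilde\phi_m)-C\Delta_m\ge(1-\delta_n)s_n^2(\widetilde\pi_m\widehat\phi_m)-C\Delta_m\ge(1-\delta_n)s_n^2(\widehat\phi_m)-2C\Delta_m.$$
Now (A.3) for $\widehat\pi_m$ yields $d^2(\widetilde\phi_m,\widehat\phi_m)\le C(\delta_n+\Delta_m)$, which is the claimed bound. Finally, $\Delta_{m+1}\le\Delta_m+d(\widetilde\phi_m,\widehat\phi_m)$, and the induction continues. $\square$

**Proof of Corollary 3.1.** The function $g(t)=\mathbb E\rho(tZ^2)$ is increasing and concave, with $g'(t_0)=\vartheta L$. We have $\lambda_P=\gamma_1(P)/t_0$ and
$$G_P(\beta)\le g(\gamma_1(P)\|\beta\|^2)\le b-t_0\vartheta L(1-\lambda_P\|\beta\|^2).$$
Hence $K_P/\lambda_P\le1/\{\vartheta L\gamma_1(P)\}$, and any $\omega$ slightly above this bound gives the stated $k_P$. When $k=1$, $J_a=J$. The minimizers of $J$ are the vectors $\widehat\phi/\widehat\lambda^{1/2}$, by the first display in the proof of Lemma A.2. They satisfy $T\widehat\phi\ne0$ and $1/\widehat\lambda<\omega b$, as seen in the proof of Theorem 3.1(c). Up to sign, they therefore correspond to the minimizers of the program in Lemma A.1. $\square$

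Both lower bounds rest on the next lemma. Changing the tuning constant $c$ multiplies $L$ and $\widehat\lambda$ by the same factor, and leaves $K$ and the $\delta$-solutions unchanged. So we take $\rho(u)=1-(1-u)_+^3$, $L=3$ and $b=1/2$.

**Lemma A.6.** *Fix a rational $\eta\in(0,1]$. Given a 3-CNF formula with $m$ clauses and an integer $R\ge4$, one can construct rational data in time polynomial in $m$ and $R$. If the formula is satisfiable, these data have the following properties.*

(a) *They belong to $\mathcal S(1+\eta)$. For $0<\nu<2$ they also belong to $\mathcal C(\nu,8)$, provided that $R\ge(6m)^{\nu/(2-\nu)}$.*

(b) *For $\delta\le1/2$, any $\delta$-solution yields, in polynomial time, an assignment that violates at most a fraction $3600R\delta/\eta^2$ of the clauses.*

**Proof.** *A subspace encoding the formula.* Introduce a real variable $z_i$ for each Boolean variable, a variable $z_0$, and a variable $z'_j$ for each clause. Represent literals by $\pm z_i$. To clause $j$, with literals $\ell_1,\ell_2,\ell_3$, attach the six linear forms
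$$z_0,\quad\ell_1,\quad\ell_2,\quad\ell_3,\quad z'_j,\quad z_0-\ell_1-\ell_2-\ell_3-z'_j.$$
Let $N=6m$, let $E\subset\mathbb R^N$ be the range of all these forms, and let $\Pi$ be the orthogonal projection onto $E$. The matrix $\Pi$ is rational and computable in polynomial time.

If the formula is satisfiable, $E$ contains a vector of signs. Indeed, take $z_0=1$ and $z_i=\pm1$ according to a satisfying assignment. Then $z_0-\ell_1-\ell_2-\ell_3\in\{-2,0,2\}$, which is a sum of two signs.

Conversely, any $y\in E$ defines an assignment in which variable $i$ is true when $z_0z_i>0$. For any $s>0$, every violated clause has a coordinate whose modulus lies outside $(2s/3,4s/3)$. Otherwise, taking $z_0>0$ without loss of generality, its three literals would be negative and $z_0-\ell_1-\ell_2-\ell_3>8s/3$. But this quantity is the sum of the last two coordinates, which is less than $8s/3$.

*The data.* Put $p=1/R$. For $u_0\in[\eta/10,\eta/5]$, define $t_0$, $g$ and $\tau$ by
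$$(1-p)\rho(t_0)+p\rho(u_0)=\tfrac12,\qquad g=(1-p)\rho'(t_0)=p\tau\rho'(u_0).$$
Since $\rho(t_0)\in[1/3,2/3]$, direct calculation gives
$$1\le g\le3,\qquad \tfrac13\le p\tau\le2,\qquad \tfrac18\le V:=t_0+u_0/\tau\le\tfrac12.$$
As $u_0$ crosses its interval, $g$ increases and $\rho'(u_0)$ decreases. Hence $\tau$ increases continuously, by a factor of at least $1+\eta/5$. We can therefore compute a rational $r>0$ of polynomial length such that $r^2/N=\tau$ for some $u_0$ in the interval. Fix these values.

Take $n=RN$ points in $\mathbb R\times\mathbb R^N$. Of these, $n-N$ equal $(1,0)$, and the others are $(0,r\Pi e_i)$, where $e_1,\dots,e_N$ is the standard basis. Adjoining their negatives would make the sample symmetric about zero without changing $G$ or $\Gamma_n$. We have $\Gamma_n=\operatorname{diag}(1-p,\,p\tau\Pi)$, so $\gamma_1\le2$ and $\gamma_2\le p\tau$.

*A tangent inequality.* For $\beta=(\beta_0,v)$ put $y=r\Pi v$. Then $N^{-1}|y|^2\le\tau|v|^2$ and
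$$G(\beta)=(1-p)\rho(\beta_0^2)+\frac pN\sum_{i=1}^N\rho(y_i^2).$$
Let $\Lambda(u)=\rho(u_0)+\rho'(u_0)(u-u_0)-\rho(u)$, which is nonnegative. Bounding $\rho(\beta_0^2)$ by the tangent at $t_0$ gives
$$G(\beta)\le\frac12+g(\|\beta\|^2-V)-\frac pN\sum_{i=1}^N\Lambda(y_i^2). \tag{A.5}$$

Suppose that the formula is satisfiable, and let $\varsigma\in E$ be a sign vector. The point $(\sqrt{t_0},\sqrt{u_0}\,\varsigma/r)$ has squared norm $V$ and satisfies $G=1/2$. Together with (A.5), this shows that
$$\widehat\lambda=1/V\in[2,8],\qquad K\le\widehat\lambda/g\le8.$$
Hence $L\gamma_1\le3\widehat\lambda$ and
$$\frac{KL\gamma_2}{\widehat\lambda}\le\frac{3p\tau}{g}=(1-u_0)^{-2}\le1+\eta.$$
Also, $r^2\le2N/p$, so $n^{-1}\sum_i\|x_i\|^\nu\le1+2p^{1-\nu/2}N^{\nu/2}$. This is at most $3$ under the stated condition on $R$, which proves (a).

*Decoding.* Let $\alpha$ be a $\delta$-solution and $\beta=\alpha/s_n(\alpha)$. Then $G(\beta)\ge1/2$ and $\|\beta\|^2\le(1+2\delta)V$. By (A.5),
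$$\frac pN\sum_{i=1}^N\Lambda(y_i^2)\le3\delta.$$
Each clause violated by the assignment of $y$ has a coordinate with $|y_i^2-u_0|\ge5u_0/9$, by the argument above with $s=\sqrt{u_0}$. The function $\Lambda$ is convex, vanishes with its derivative at $u_0$, and satisfies $\Lambda''\ge4$ on $[0,14u_0/9]$. At such a coordinate, therefore,
$$\Lambda(y_i^2)\ge2(5u_0/9)^2\ge\eta^2/200.$$
So the violated fraction is at most $3600\delta/(p\eta^2)$. The assignment does not change when $\beta$ is rescaled, and it can be read directly from $\alpha$. $\square$

**Proof of Theorem 4.1.** (a) Choose $\xi\in(0,1]$ with $(1+\xi)^2t\le1$. The run satisfying (4) has $k=1$, $A\le96$ and a bounded index. Apply Theorem 3.1(b).

(b) Apply Lemma A.6 with $\eta\le\min(1,t-1)$, $R=4$ and $\delta=\eta^2/(15000m)$. Run the supposed algorithm for its polynomial time bound and test the decoded assignment. If the formula is satisfiable, the data lie in $\mathcal S(t)$ and the assignment violates fewer than one clause. If it is not satisfiable, the test cannot succeed. This decides 3-SAT in polynomial time. $\square$

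**Proof of Theorem 4.2.** (a) Apply Proposition 3.1 with $\xi=1$ and $p=\delta/\{96B(1+BM)\}$, replacing the $\lfloor pn\rfloor$ observations of largest norm. Its conditions hold whenever $2B\le\omega\widehat\lambda\le4B$.

By Markov's inequality, each remaining observation has $\|x_i\|^\nu\le(B/p)\widehat\lambda^{\nu/2}$. The modified second-moment operator thus has trace at most $B(B/p)^{(2-\nu)/\nu}\widehat\lambda$. Both $A$ and $k$ are at most $\omega L$ times this trace, so they are $O(\delta^{-(2-\nu)/\nu})$. The count in Theorem 3.1(b) gives the stated time.

To find $\omega$, interleave the admissible runs among $\omega_j=2^j/(L\gamma_1)$, with $\gamma_1$ taken from the original data. By (3) and the bound $\gamma_1\le(nB)^{2/\nu}\widehat\lambda$, a suitable value occurs with $j=O(\log(2n))$.

(b) By Jensen's inequality, $\mathcal C(\nu',B)\subset\mathcal C(\nu,B)$ for $\nu'>\nu$. After a slight increase we may therefore assume that $\nu$ is rational. Use Lemma A.6 with $\eta=1$ and $R=4\lceil(6m)^{\nu/(2-\nu)}\rceil$. The choice $\delta=1/(4000Rm)$ proves the first assertion, as in Theorem 4.1(b).

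For the second, we use the quasilinear PCP theorem (Dinur, 2007). It provides a constant $f_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m\le m_0(\log m_0)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For the image of an unsatisfiable formula, every assignment violates at least a fraction $f_0$ of the clauses.

Apply Lemma A.6 to the image, with $\delta=f_0/(4000R)$. The decoded assignment violates a fraction less than $f_0$ exactly when the original formula is satisfiable. The supposed algorithm would therefore decide 3-SAT in time
$$m^{O(1)}\exp\{O(m^{\kappa\nu/(2-\nu)})\}=\exp(o(m_0)),$$
contrary to ETH. $\square$
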